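\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titleformat{\section}[hang]{\large\scshape}{\thesection.}{1em}{}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newenvironment{Assumption}[1]{\par\medskip\noindent\textsc{Assumption #1:}\itshape}{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ib}[1]{\tilde\theta^{(#1)}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\LARGE\scshape A Sharp Threshold for Simulation-based\\ Debiasing of the Lasso with Gaussian\\[4pt] Designs and Strong Signals}
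\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\footnotesize
\textsc{Abstract:} Indirect inference corrects an auxiliary estimator by finding the parameter at which its simulated mean equals its observed value. The solution is usually computed by the Iterative Bootstrap (IB), and existing theory favours many simulations and many iterations. With the lasso as auxiliary estimator, the method has been seen to give sparse estimates with little bias, even when $p>n$, but its theory was left open. We show that this success depends on not solving the problem accurately. We work in the linear model with Gaussian errors of known variance. For every design in general position with $p>n\geq2$ and columns of equal length, the estimator defined by the exact mean almost surely does not exist unless the lasso is zero, and the IB then diverges. Next we consider independent Gaussian covariates with $p/n\to\kappa\in(0,\infty)\setminus\{1\}$, a penalty $\lambda=A\sqrt{2\log p}$ with $A>1$, and at most $n^{1-\alpha}$ nonzero coefficients, each exceeding an explicit multiple of $\lambda$. Let the numbers $H$ of simulations and $k$ of iterations be at most polynomial in $p$. If $\min(H,k)\leq p^{A^2-\alpha}$, the IB estimates each nonzero coefficient as well as least squares on the true support, up to the usual variance factor $1+1/H$. If $\min(H,k)\geq p^{A^2+\alpha}$, it overshoots, by $\kappa/(1-\kappa)$ times the bias of the lasso when $\kappa<1$ and by an unbounded multiple when $\kappa>1$. Here $\alpha>0$ is arbitrarily small. For $H$ above the threshold, the whole path of the algorithm on the support is given by a Marchenko--Pastur integral. In the same setting, freezing the unselected coefficients removes the overshoot.
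\end{quote}

\section{Introduction}

Many estimators used in high dimensions are biased by construction, and an analytical correction has to be derived again for each model and each penalty. Simulation offers a general alternative. In indirect inference \citep{GMR93}, the biased estimator is treated as an auxiliary statistic, and one looks for the parameter under which its average over $H$ simulated samples equals the observed value. When there are as many equations as unknowns, the result is the Just identified Indirect inference Estimator (JIE). It can be computed without derivatives by the Iterative Bootstrap (IB) of \citet{Kuk95}; see \citet{GDMV19}.

\citet{GKOV18} proposed this method for models with many parameters. Their most striking example uses the lasso \citep{Tib96} as auxiliary estimator. In their experiments the IB removed much of the bias, kept most coefficients at zero and lowered the mean squared error, with $p<n$ and with $p>n$. They left the theory of this example open. Their convergence result assumes that the bias is essentially a contraction, which is impossible for a fixed design with $p>n$. The general theory has since been developed by \citet{GKOVZ20} and \citet{ZMOKVG22}. The latter prove asymptotic normality for diverging $p<n$, with the simulated mean replaced by the exact one. To our knowledge, no analysis covers an auxiliary estimator that selects variables. In the existing results, simulation error and incomplete convergence only add error, so that $H$ and the number $k$ of iterations should be as large as possible.

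Other ways of debiasing the lasso are better understood. One can refit by least squares \citep{BC13,DPSV17}, or add a linear correction \citep{ZZ14,JM14}. One can also use the bootstrap: \citet{CL11} resample from a thresholded lasso, and \citet{Li20} shows that one bootstrap step removes the part of the bias of the debiased lasso that is due to strong signals. Bregman iterations \citep{YOGD08} give another correction, whose continuous version passes through the oracle estimator when it is stopped early \citep{ORXYY16}. These methods do not solve the equation that defines the JIE, and their theory does not say what happens when that equation is solved.

In this paper we answer this question for the linear model with Gaussian errors of known variance, which is described in Section \ref{sec:setting}. Sections \ref{sec:conv} to \ref{sec:oracle} treat fixed designs in general position. The IB converges exactly when a JIE exists. If the exact mean is used, $p>n\geq2$ and the columns have equal length, then almost surely no JIE exists unless the lasso is zero. If $p\leq n$, it exists, but for strong signals it carries a new bias that a further bootstrap does not detect. With few simulations, on the other hand, the IB has an oracle property under irrepresentability and signal strength conditions. Sections \ref{sec:path} and \ref{sec:main} locate the transition between these behaviours for independent Gaussian covariates, proportional dimensions and strong sparse signals. It occurs, up to factors $p^{o(1)}$, when both $H$ and $k$ reach $1/q$, where $q$ is the probability that the lasso selects a given null variable. Section \ref{sec:repair} gives a modification that avoids the transition, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

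\section{General setting}\label{sec:setting}

We observe $Y=X\beta+\eps_0$, where $X\in\R^{n\times p}$ has columns $x_1,\dots,x_p$ and $\eps_0\sim\mathcal N(0,I_n)$. The error variance is known and has been scaled to one. We have in mind columns of length close to one, so that standard errors are of order one and the usual penalty is of order $\sqrt{\log p}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For $\lambda>0$, the lasso map and the auxiliary estimator are
\[
L(y)\equiv\argmin_{b\in\R^p}\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1,\qquad \hat\pi\equiv L(Y).
\]
Let $\eps_1,\dots,\eps_H$ be independent copies of $\eps_0$. As in \citet{GKOV18}, they are drawn once and reused, and the design is held fixed. Put
\[
\pi_H(\theta)\equiv\frac1H\sum_{h=1}^HL(X\theta+\eps_h),\qquad \pi_\infty(\theta)\equiv\E\,L(X\theta+\eps_1).
\]
For $H\leq\infty$, a JIE is any solution $\hat\theta\in\R^p$ of $\pi_H(\hat\theta)=\hat\pi$, and the IB sequence is
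\begin{equation}\label{eq:ib}
\ib{0}\equiv\hat\pi,\qquad \ib{k+1}\equiv\ib{k}+\hat\pi-\pi_H\big(\ib{k}\big).
\end{equation}

Let $S$ be the support of $\beta$, and write $s=|S|$, $T=S^c$ and $\zeta=\sign(\beta_S)$. When $X_S$ has full column rank, put $\Omega=(X_S^\top X_S)^{-1}$, $X_S^+=\Omega X_S^\top$ and $g=\Omega\zeta$. For finite $H$, our benchmark is the oracle
\begin{equation}\label{eq:oracle}
\theta^\circ_T\equiv0,\qquad \theta^\circ_S\equiv X_S^+\Big(Y-\frac1H\sum_{h=1}^H\eps_h\Big)\sim\mathcal N\big(\beta_S,(1+H^{-1})\Omega\big).
\end{equation}
This is the JIE that one would obtain from least squares if $S$ were known. It is exactly unbiased.

\begin{Remark}
If the simulated errors are set to zero, the fitted values $X\ib{k}$ follow the Bregman iteration of \citet{YOGD08} with data $X\hat\pi$. The overshoot and the nonexistence found below are caused by the simulated errors, and more precisely by their tails.
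\end{Remark}

\section{Properties of the Simulation-based Lasso}

Assumptions labelled ``A'' concern the design. Those labelled ``B'' concern the signal and the tuning. We first study the algorithm, then the estimator with $H=\infty$, then the estimator with few simulations, and finally the transition between the two.

\subsection{Convergence of the Iterative Bootstrap}\label{sec:conv}

\begin{Assumption}{A$_1$}
Any $\min(n,p)$ columns of $X$ are linearly independent, and $L(y)$ is unique for every $y$.
\end{Assumption}

This is what we mean by general position. It holds almost surely when the entries of $X$ have a joint density \citep{Tib13}. It is all that is needed to describe the long-run behaviour of the IB.

\begin{Proposition}\label{prop:conv}
Under Assumption A$_1$, for every $H\leq\infty$ and every realization of the errors, there is a vector $d$ with $Xd=0$ such that $\ib{k}-kd$ converges as $k\to\infty$. A JIE exists if and only if $d=0$, and the limit of the IB is then a JIE.
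\end{Proposition}

The proof is in Appendix \ref{app:conv}. The fitted values therefore always converge, while the coefficients either converge or move away at constant speed. The second case requires $p>n$.

\subsection{Existence and Bias of the JIE}\label{sec:exist}

In this subsection $H=\infty$. For $p>n$ we slightly strengthen Assumption A$_1$.

\begin{Assumption}{A$_2$}
Assumption A$_1$ holds, and $|x_i^\top x_j|<\|x_j\|^2$ for all $i\neq j$.
\end{Assumption}

The added inequality follows from Assumption A$_1$ if $n\geq2$ and the columns have equal length.

\begin{Proposition}\label{prop:none}
Let $H=\infty$ and $p>n$, and suppose that Assumption A$_2$ holds. For every $\beta$ and every $\lambda>0$, almost surely on the event $\{\hat\pi\neq0\}$, no JIE exists and $\|\ib{k}\|/k$ has a positive limit.
\end{Proposition}

The proof is in Appendix \ref{app:none}. It makes no assumption on the sparsity or the size of $\beta$. When $p\leq n$ the estimator exists, and it has a simple form for strong signals.

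\begin{Proposition}\label{prop:bias}
Let $H=\infty$ and $p\leq n$, and suppose that Assumption A$_1$ holds. Then $\pi_\infty$ is a bijection of $\R^p$, so the JIE is $\pi_\infty^{-1}(\hat\pi)$. Let $\mathfrak b(\theta)=\E\,\pi_\infty^{-1}(L(X\theta+\eps_1))-\theta$ be its bias function. Fix $X$, $\lambda$ and a nonzero $\sigma\in\{-1,0,1\}^p$. If $\sign(b)=\sigma$ and all nonzero entries of $b$ tend to infinity in absolute value, then
\[
\pi_\infty^{-1}(b)-b\to\lambda(X^\top X)^{-1}\sigma\qquad\text{and}\qquad\mathfrak b\big(\pi_\infty^{-1}(b)\big)\to0 .
\]
\end{Proposition}

The proof is in Appendix \ref{app:bias}. When the lasso finds the correct signs, $\hat\pi_S=X_S^+Y-\lambda\Omega\zeta$, so the correction that is needed is $\lambda\Omega\zeta$. The JIE uses the inverse Gram matrix of \emph{all} the variables in place of $\Omega$. For one active variable with $\|x_j\|=1$, it overshoots by $\lambda(\mathrm{VIF}_j-1)$, where $\mathrm{VIF}_j=[(X^\top X)^{-1}]_{jj}$ is the variance inflation factor. The second limit says that the parametric bootstrap estimates the bias of the JIE to be zero, so a further bootstrap correction does not help.

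\subsection{Oracle Property with Few Simulations}\label{sec:oracle}

The favourable behaviour of the IB appears when $H$ is finite and not too large.

\begin{Assumption}{B$_1$}
The matrix $X_S$ has full column rank, and for some $a,\eta,u>0$,
\[
\max_j\|x_j\|\leq a,\qquad\|X_T^\top X_Sg\|_\infty\leq1-\eta,\qquad\min_{j\in S}|\beta_j|>2\lambda\|g\|_\infty+3u\max_j\Omega_{jj}^{1/2}.
\]
\end{Assumption}

These are irrepresentability and signal strength conditions of the kind used for sign recovery by \citet{Wai09}. They allow $p$ to be much larger than $n$.

\begin{Proposition}\label{prop:oracle}
Under Assumptions A$_1$ and B$_1$, with probability at least
\[
1-2(H+1)\big\{p\,e^{-\eta^2\lambda^2/(2a^2)}+s\,e^{-u^2/2}\big\},
\]
the oracle $\theta^\circ$ is a JIE and $\ib{k}=\theta^\circ$ for all $k\geq1$.
\end{Proposition}

The proof, in Appendix \ref{app:oracle}, is a direct use of the primal--dual witness method of \citet{Wai09}. The cancellation of the bias of strong signals is the one exploited by \citet{Li20}.

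Propositions \ref{prop:bias} and \ref{prop:oracle} disagree because of rare events. Shrinkage leaves the vector $\lambda X_Sg$ in the residual of the lasso. A null variable that is correlated with this vector is falsely selected more often with one sign than with the other. A small simulation never sees these selections. A large one does, and the IB moves the null coefficients until the two signs balance. The active coefficients must then move away from zero to preserve the fit.

\subsection{The Path of the Iterative Bootstrap in High Dimensions}\label{sec:path}

We now quantify this mechanism. Limits are taken as $n\to\infty$, the numbers $H$ and $k$ are nonrandom and may depend on $n$, and probabilities refer to the design and the errors together.

\begin{Assumption}{A$_3$}
The entries of $X$ are independent $\mathcal N(0,1/n)$ variables, independent of the errors, and $p/n\to\kappa\in(0,\infty)\setminus\{1\}$.
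\end{Assumption}

\begin{Assumption}{B$_2$}
The vector $\beta$ is nonrandom. For constants $A>1$, $M>0$ and $0<\alpha<\min(1,A^2-1)$,
\[
\lambda=A\sqrt{2\log p},\qquad 1\leq H\leq p^M,\qquad1\leq s\leq n^{1-\alpha},\qquad\min_{j\in S}|\beta_j|\geq3\big(1+\sqrt{M+1}\big)\lambda .
\]
\end{Assumption}

The constant $\alpha$ can be arbitrarily small, so the sparsity may be far above $\sqrt n$. Under these assumptions the lasso recovers the signs of $\beta$ with probability tending to one. Its rate of false selection is
\[
q\equiv\Pr\big(|\mathcal N(0,1)|>\lambda\big)=p^{-A^2+o(1)}.
\]
Proposition \ref{prop:oracle} applies only while no false selection occurs in any simulated sample, that is, up to $H\approx1/(pq)$. The estimates of the active coefficients remain accurate for much longer.

\begin{Proposition}\label{prop:below}
Under Assumptions A$_3$ and B$_2$, if $1\leq k\leq p^M$ and $\min(H,k)\leq p^{A^2-\alpha}$, then
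\[
\big\|\ib{k}_S-\theta^\circ_S\big\|_\infty\to0\quad\text{in probability}.
\]
If $H\leq p^{A^2-\alpha}$, then with probability tending to one a JIE $\hat\theta$ exists, and it can be chosen so that $\|\hat\theta_S-\theta_S^\circ\|_\infty\to0$ in probability.
\end{Proposition}

The proof is in Appendix \ref{app:below}. To describe what happens next, let $\nu_\kappa$ be the law of \citet{MP67}, that is, the limiting eigenvalue distribution of $X^\top X$. It has an atom of mass $(1-1/\kappa)_+$ at zero. Define
\[
B_\kappa(t)\equiv\kappa\int\frac{1-e^{-tx}}{x}\,\nu_\kappa(dx),
\]
where the integrand equals $t$ at $x=0$. This function is increasing, and $B_\kappa(t)\sim\kappa t$ as $t\to0$. As $t\to\infty$, it tends to $\kappa/(1-\kappa)$ if $\kappa<1$, and $B_\kappa(t)\sim(\kappa-1)t$ if $\kappa>1$. Below, $o_{\rm p}(1)$ denotes a vector whose largest entry in absolute value tends to zero in probability.

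\begin{Proposition}\label{prop:above}
Under Assumptions A$_3$ and B$_2$, if $H\geq p^{A^2+\alpha}$, then for every sequence $k\geq1$,
\begin{equation}\label{eq:path}
\ib{k}_S=\theta^\circ_S+\lambda B_\kappa(kq)\{\zeta+o_{\rm p}(1)\}.
\end{equation}
If $\kappa<1$, then with probability tending to one the JIE is unique, and
\[
\hat\theta_S=\theta_S^\circ+\lambda\frac{\kappa}{1-\kappa}\{\zeta+o_{\rm p}(1)\}.
\]
If $\kappa>1$, the vector $d$ of Proposition \ref{prop:conv} satisfies $d_S=\lambda q(\kappa-1)\{\zeta+o_{\rm p}(1)\}$.
\end{Proposition}

The proof is in Appendix \ref{app:above}. The first iteration removes the bias $-\lambda\zeta$ of the lasso, and a bias of the opposite sign then builds up over about $1/q$ iterations. The difficulty is that, near the threshold, the Monte Carlo error of a step can be much larger in norm than the drift that produces \eqref{eq:path}. We separate the two by comparing the IB with a second recursion that uses the same simulated errors but has no shrinkage in its residual.

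\subsection{Main Results}\label{sec:main}

The two theorems below follow directly from \eqref{eq:oracle} and Propositions \ref{prop:conv} and \ref{prop:oracle} to \ref{prop:above}. The conditions of Proposition \ref{prop:oracle} are checked for Gaussian designs after Lemma \ref{lem:facts}. The first theorem concerns the estimate that is computed in practice.

\begin{Theorem}\label{thm:ib}
Suppose that Assumptions A$_3$ and B$_2$ hold. Let $1\leq k\leq p^M$, and let $j\in S$ be a nonrandom index.
\begin{enumerate}
\item If $\min(H,k)\leq p^{A^2-\alpha}$, then $(1+H^{-1})^{-1/2}\big(\ib{k}_j-\beta_j\big)\to\mathcal N(0,1)$ in distribution.
\item If $\min(H,k)\geq p^{A^2+\alpha}$, then, in probability,
\[
\frac{\ib{k}_j-\beta_j}{\lambda\sign(\beta_j)}\to\begin{cases}\kappa/(1-\kappa)&\text{if }\kappa<1,\\+\infty&\text{if }\kappa>1.\end{cases}
\]
\end{enumerate}
\end{Theorem}

For the lasso itself, the last ratio tends to $-1$. Above the threshold, the corrected estimate is therefore worse than the uncorrected one whenever $\kappa>1/2$, and the coverage of the Wald interval based on part 1 tends to zero for every $\kappa\neq1$. The second theorem concerns the estimating equation.

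\begin{Theorem}\label{thm:jie}
Under Assumptions A$_3$ and B$_2$, the following statements hold with probability tending to one.
\begin{enumerate}
\item If $H\leq p^{A^2-1-\alpha}$, the oracle $\theta^\circ$ is a JIE and the IB reaches it in one step.
\item If $H\leq p^{A^2-\alpha}$, the IB converges, and there is a JIE with $\hat\theta_S=\theta_S^\circ+o_{\rm p}(1)$.
\item If $H\geq p^{A^2+\alpha}$ and $\kappa<1$, the JIE is unique and $\hat\theta_S=\theta_S^\circ+\lambda\kappa(1-\kappa)^{-1}\{\zeta+o_{\rm p}(1)\}$.
\item If $H\geq p^{A^2+\alpha}$ and $\kappa>1$, no JIE exists and the IB diverges.
\end{enumerate}
\end{Theorem}

\section{A Bias-corrected Lasso without Overshoot}\label{sec:repair}

The experiments of \citet{GKOV18} use $H=250$ and $p=500$. A value of $H$ smaller than $p$ lies below our threshold for every $A>1$, which agrees with the absence of bias that they report for $n=600$. At that ratio of $p$ to $n$, Theorem \ref{thm:ib} gives an eventual overshoot of five times the bias of the lasso. Their experiments with $n=100$, where the lasso does not recover the support, are outside the scope of Theorem \ref{thm:ib}, although Proposition \ref{prop:none} does not need support recovery. Their general normal approximation suggests taking $H$ of order $p^4$. For the lasso with $1<A<2$, this choice is above the threshold.

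The overshoot passes through the null coefficients, so it can be prevented by not updating them. Let $\check\theta^{(k)}$ be the sequence obtained by applying \eqref{eq:ib} only to the coordinates in the support of $\hat\pi$, and leaving the others at zero. The simulated lasso is still fitted on all $p$ variables.

\begin{Proposition}\label{prop:repair}
Under Assumptions A$_3$ and B$_2$, with probability tending to one $\check\theta^{(k)}_T=0$ for all $k$, and $\sup_{k\geq1}\|\check\theta^{(k)}-\theta^\circ\|_\infty\to0$ in probability.
\end{Proposition}

The proof is in Appendix \ref{app:repair}. The result holds on both sides of the threshold. It does not improve on least squares refitting, which is available in the linear model, but it needs only a simulator and a lasso routine.

\section{Conclusions}\label{sec:concl}

With the lasso as auxiliary estimator, the exact JIE should not be regarded as an ideal that the IB approximates. Most of its equations concern null variables and are governed by rare false selections. For a standardized design in general position with $p>n\geq2$, these equations almost surely have no solution once a variable is selected. For Gaussian designs in proportional dimension with strong sparse signals, the IB estimates the nonzero coefficients as well as the oracle while $\min(H,k)$ stays polynomially below $1/q$, and it overshoots once $\min(H,k)$ is polynomially above $1/q$. The numbers of simulations and iterations therefore act as regularization parameters.

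The threshold has been proved only under Assumptions A$_3$ and B$_2$. We have not treated weak signals, correlated covariates, an estimated error variance, the case $\kappa=1$, or the window $H=q^{-1}p^{o(1)}$. For $H$ between $1/(pq)$ and $1/q$, our statements concern only the nonzero coefficients. Whether other auxiliary estimators that combine selection with shrinkage show the same transition remains open.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}\LARGE\textsc{Appendices}\end{center}

We use the following standard facts \citep{TT12,Tib13}. A vector $b$ equals $L(y)$ if and only if it satisfies the Karush--Kuhn--Tucker (KKT) condition $X^\top(y-Xb)\in\lambda\,\partial\|b\|_1$. Under Assumption A$_1$, the active columns are linearly independent, and $L$ is continuous and piecewise affine with finitely many pieces, hence Lipschitz. Moreover,
\[
XL(y)=y-P_{\cC}(y)=\nabla\,\tfrac12\dist^2(y,\cC),\qquad\cC\equiv\{z:\|X^\top z\|_\infty\leq\lambda\},
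\]
where $P_{\cC}$ is the Euclidean projection. It follows that
\begin{equation*}\tag{$*$}\label{eq:firm}
\langle XL(y)-XL(y'),\,y-y'\rangle\geq\|XL(y)-XL(y')\|^2 .
\end{equation*}
Almost everywhere, the derivative of $XL$ is the orthogonal projector onto the span of the active columns. Finally, $L(y)$ is determined by $XL(y)$, because it is the unique vector of least $\ell_1$ norm with these fitted values. We write $\eps$ for a generic $\mathcal N(0,I_n)$ vector.

\section{Proof of Proposition \ref{prop:conv}}\label{app:conv}

Let $V$ be the column space of $X$. Let $\E_H$ denote the average over $\eps\in\{\eps_1,\dots,\eps_H\}$, or the expectation if $H=\infty$. For $\mu\in V$ put
\[
\bar L(\mu)=\E_HL(\mu+\eps),\qquad Q(\mu)=\tfrac12\E_H\dist^2(\mu+\eps,\cC)-\langle X\hat\pi,\mu\rangle .
\]
The function $Q$ is convex, with gradient $X\bar L(\mu)-X\hat\pi$. It grows quadratically on $V$, since $\cC=(\cC\cap V)+V^\perp$ and $\cC\cap V$ is bounded. Its set $\mathcal M$ of minimizers is thus nonempty. The sequence $\mu_k=X\ib{k}$ satisfies $\mu_{k+1}=\mu_k-\nabla Q(\mu_k)$. By \eqref{eq:firm} and Jensen's inequality,
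\begin{equation}\label{eq:fejer}
\|\mu_{k+1}-\mu\|^2\leq\|\mu_k-\mu\|^2-\|\nabla Q(\mu_k)\|^2\qquad\text{for all }\mu\in\mathcal M .
\end{equation}
Hence $\nabla Q(\mu_k)\to0$, and $\mu_k$ converges to a point of $\mathcal M$.

For large $k$ we have $\dist(\mu_k,\mathcal M)\leq C\|\nabla Q(\mu_k)\|$ with a constant $C$. If $H<\infty$, this follows from the theorem of \citet{Rob81}: a piecewise affine map $f$ with a zero satisfies $\dist(\mu,f^{-1}(0))\leq C\|f(\mu)\|$ whenever $\|f(\mu)\|$ is small enough. If $H=\infty$, it holds because $\nabla^2Q$ is positive definite on $V$. Indeed, $\nabla^2Q$ is a Gaussian average of orthogonal projectors. The projector is the one onto $V$ on a nonempty open set, namely where the component of $y$ in $V$ is a vertex of $\cC\cap V$ plus an interior point of its normal cone. By \eqref{eq:fejer}, $\dist(\mu_k,\mathcal M)$ therefore decays geometrically.

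If $\mu,\mu'\in\mathcal M$, averaging \eqref{eq:firm} gives $\E_H\|XL(\mu+\eps)-XL(\mu'+\eps)\|^2=0$. Thus
\begin{equation}\label{eq:same}
\E_H\|L(\mu+\eps)-L(\mu'+\eps)\|=0,
\end{equation}
and $d=\hat\pi-\bar L(\mu)$ does not depend on $\mu\in\mathcal M$. It satisfies $Xd=0$. Since $\bar L$ is Lipschitz, the vectors $\ib{k+1}-\ib{k}-d$ are summable, so $\ib{k}-kd$ converges. If $\hat\theta$ is a JIE, then $X\hat\theta\in\mathcal M$ and $d=0$. If $d=0$, the limit of the IB is a JIE by continuity. \hfill$\square$

\section{Proof of Proposition \ref{prop:none}}\label{app:none}

For $H=\infty$, the map $\bar L$ is real analytic, as the Gaussian convolution of a Lipschitz function. By Appendix \ref{app:conv}, $F=X\bar L$ is the gradient on $V$ of a function with positive definite Hessian and quadratic growth. Thus $F$ is an analytic diffeomorphism of $V$. A JIE exists if and only if $\hat\pi$ is a zero of the analytic map $\Psi(b)=\bar L(F^{-1}(Xb))-b$.

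On the event that $\hat\pi$ has a given nonempty support $U$ and given signs, $\hat\pi_U$ equals $(X_U^\top X_U)^{-1}X_U^\top Y$ plus a constant, and this vector has a density. Suppose that a JIE exists with positive probability on such an event. Then $\Psi$ vanishes on a subset of $\R^U$ of positive measure, and hence on all of $\R^U$. In particular, for some $j$ and every integer $m\geq1$, there is a $\mu_m$ with $\bar L(\mu_m)=me_j$, where $e_j$ is the $j$th coordinate vector. We show that this is impossible.

\emph{Step 1: a limiting problem.} Since $p>n$, the set $\cC$ is compact. The vectors $z_m=\mu_m-mx_j=\E P_{\cC}(\mu_m+\eps)$ belong to $\cC$, so $z_m\to z$ along a subsequence. Let $D_m(y)=L(mx_j+y)-me_j$. These maps are uniformly Lipschitz, and they vanish at $y=\lambda x_j/\|x_j\|^2$ by the KKT condition and Assumption A$_2$. For $y$ in a bounded set and $m$ large, the $j$th coordinate of $L(mx_j+y)$ is therefore positive. By convexity, $D_m(y)$ is then the unique minimizer $D(y)$ of
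\[
v\mapsto\tfrac12\|y-Xv\|^2+\lambda v_j+\lambda\sum_{i\neq j}|v_i| .
\]
Dominated convergence gives $\E D(z+\eps)=0$. Taking expectations in the $j$th KKT equation gives $x_j^\top z=\lambda$. Put $w=X^\top z-\lambda e_j$, so that $w_j=0$. Then $v(\eps)=D(z+\eps)$ is continuous, has mean zero, and is the unique minimizer of
\begin{equation}\label{eq:limit}
\tfrac12\|\eps-Xv\|^2-w^\top v+\lambda\sum_{i\neq j}|v_i| .
\end{equation}

\emph{Step 2: symmetry.} The vector $v'(\eps)=-v(-\eps)$ also has mean zero, and it minimizes \eqref{eq:limit} with $w$ replaced by $-w$. Monotonicity of the subdifferential gives $2w^\top(v-v')\geq\|X(v-v')\|^2$. The left side has mean zero, so $Xv=Xv'$ for every $\eps$. The common residual $r=\eps-Xv$ satisfies both KKT conditions, whence
\begin{equation}\label{eq:resid}
|x_i^\top r|\leq\lambda-|w_i|\qquad\text{for all }i\neq j\text{ and all }\eps .
\end{equation}
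If $i\neq j$ and $v_i\neq0$, then $x_i^\top r+w_i=\lambda\sign(v_i)$, and \eqref{eq:resid} forces $w_iv_i\geq0$. Since $\E v_i=0$, it follows that $v_i$ vanishes identically whenever $w_i\neq0$.

\emph{Step 3: contradiction.} Suppose that $w_i\neq0$ for some $i$. Take
\[
\eps=\frac{\lambda x_i}{\|x_i\|^2}-az,\qquad a=\frac{x_i^\top x_j}{\|x_i\|^2}\in(-1,1).
\]
Then $x_j^\top\eps=0$, and $|x_l^\top\eps|\leq\lambda$ for every $l\neq j$ with $w_l=0$. So zero minimizes \eqref{eq:limit} among the vectors supported on $\{l:w_l=0\}$. By Step 2, $v(\eps)$ is such a vector, and uniqueness gives $v(\eps)=0$. Hence $x_i^\top r=\lambda-aw_i>\lambda-|w_i|$, which contradicts \eqref{eq:resid}.

Thus $w=0$. The nonzero vector $z$ is then orthogonal to $p-1\geq n$ columns, contrary to Assumption A$_1$. The divergence of the IB follows from Proposition \ref{prop:conv}. \hfill$\square$

\section{Proof of Proposition \ref{prop:bias}}\label{app:bias}

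We have $X\pi_\infty(\theta)=F(X\theta)$. The argument at the start of Appendix \ref{app:none}, which does not use $p>n$, shows that $F$ is a diffeomorphism of $V$. Hence $\pi_\infty$ is a bijection.

Let $b^m$ be a sequence as in the statement, and put
\[
\theta^m=b^m+\lambda(X^\top X)^{-1}\sigma,\qquad D_m(y)=L(X\theta^m+y)-b^m .
\]
By the KKT condition, $D_m(y)-(X^\top X)^{-1}X^\top y$ is bounded uniformly in $m$ and $y$. For bounded $y$ and large $m$, the lasso therefore has the signs $\sigma_i$ on the support of $\sigma$. The linear part of the penalty then cancels against the shift in $\theta^m$, and $D_m(y)$ equals
\[
D(y)=\argmin_v\ \tfrac12\|y-Xv\|^2+\lambda\sum_{i:\sigma_i=0}|v_i|,
\]
which is an odd function of $y$. Put $\Gamma_m(u)=\E D_m(Xu+\eps)=\pi_\infty(\theta^m+u)-b^m$ and $\Gamma(u)=\E D(Xu+\eps)$. The map $\Gamma$ is odd. It is a bijection for the same reason as $\pi_\infty$, because all coordinates of $D$ are nonzero on a nonempty open set. Moreover, $\Gamma_m\to\Gamma$ locally uniformly, and $\Gamma_m(u)-u$ is uniformly bounded. By compactness, $\Gamma_m^{-1}(v_m)\to\Gamma^{-1}(v)$ whenever $v_m\to v$.

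It follows that $u_m\equiv\pi_\infty^{-1}(b^m)-\theta^m=\Gamma_m^{-1}(0)\to0$, which is the first claim. By dominated convergence and oddness,
\[
\mathfrak b(\theta^m+u_m)=\E\,\Gamma_m^{-1}\big(D_m(Xu_m+\eps)\big)-u_m\to\E\,\Gamma^{-1}(D(\eps))=0 .
\]
This is the second claim. \hfill$\square$

\section{Proof of Proposition \ref{prop:oracle}}\label{app:oracle}

We first reduce the IB to a recursion for the null coefficients. From now on, with $\Pi=I-X_SX_S^+$, we write
\[
Z=\Pi X_T,\qquad G=Z^\top Z,\qquad R=X_S^+X_T,\qquad w=\lambda R^\top\zeta,\qquad\xi_h=Z^\top\eps_h .
\]
Fix $r\geq0$. Call $\ell\in\R^T$ \emph{admissible} for $(t,h)$ if
\begin{equation}\label{eq:adm}
w+Gt+\xi_h-G\ell\in\lambda\,\partial\|\ell\|_1\qquad\text{and}\qquad\|R\ell\|_\infty\leq r .
\end{equation}

\begin{Lemma}\label{lem:reduce}
Let $E=\max_{0\leq h\leq H}\|X_S^+\eps_h\|_\infty$. Under Assumption A$_1$, suppose that
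\[
\|w+\xi_0\|_\infty\leq\lambda\qquad\text{and}\qquad\min_{j\in S}|\beta_j|>2\lambda\|g\|_\infty+3E+2r .
\]
Let $t_0=0$ and $t_{i+1}=t_i-H^{-1}\sum_{h=1}^H\ell_{h,i}$, where $\ell_{h,i}$ is admissible for $(t_i,h)$ for all $i<k$. Then, if $k\geq1$,
\[
\ib{k}_T=t_k,\qquad\ib{k}_S=\theta_S^\circ-Rt_k .
\]
Also, if vectors $\ell_1,\dots,\ell_H$ are admissible for $(t,1),\dots,(t,H)$ and sum to zero, then $(\theta_S^\circ-Rt,\,t)$ is a JIE.
\end{Lemma}

\begin{proof}
Put $\phi(\theta)=\theta_S+R\theta_T$. Suppose that $\|\phi(\theta)-\beta_S\|_\infty\leq\lambda\|g\|_\infty+2E+r$, and let $\ell$ be admissible for $(\theta_T,h)$. We claim that
\begin{equation}\label{eq:witness}
L(X\theta+\eps_h)_T=\ell,\qquad L(X\theta+\eps_h)_S=\phi(\theta)+X_S^+\eps_h-\lambda g-R\ell .
\end{equation}
The proposed vector has the signs $\zeta$ on $S$. Its residual is $Z(\theta_T-\ell)+\Pi\eps_h+\lambda X_Sg$. Multiplying the residual by $X_S^\top$ gives $\lambda\zeta$, and multiplying it by $X_T^\top$ gives the vector in \eqref{eq:adm}. So the KKT condition holds, which proves the claim.

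Taking $\theta=\beta$, $h=0$ and $\ell=0$ gives $\hat\pi_T=0$ and $\hat\pi_S=X_S^+Y-\lambda g$. By \eqref{eq:witness}, $\phi(L(X\theta+\eps_h))=\phi(\theta)+X_S^+\eps_h-\lambda g$. One step of \eqref{eq:ib} from such a $\theta$ therefore sets $\phi$ equal to $\theta_S^\circ$, and subtracts the average of the admissible vectors from $\theta_T$. Both $\hat\pi_S$ and $\theta_S^\circ$ satisfy the bound required of $\phi$. The two statements follow.
\end{proof}

Under Assumption B$_1$, $\|w\|_\infty\leq(1-\eta)\lambda$. By a union bound, with the stated probability we have $\|\xi_h\|_\infty\leq\eta\lambda$ for $0\leq h\leq H$ and $E\leq u\max_j\Omega_{jj}^{1/2}$. Lemma \ref{lem:reduce} then applies with $r=0$ and $\ell_{h,i}=0$. \hfill$\square$

\section{Lemmas for Gaussian Designs}\label{app:lemmas}

Assumptions A$_3$ and B$_2$ are now in force, and $r=1$ in \eqref{eq:adm}. We abbreviate ``with probability tending to one'' to w.h.p. We write $U\prec U'$ if, for each fixed $\epsilon>0$, $U\leq n^\epsilon U'$ w.h.p., simultaneously over all indices that appear. Gaussian and binomial tail bounds allow union bounds over polynomially many indices. Constants $c,C>0$ depend only on $A,M,\alpha$ and $\kappa$. Put
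\[
\delta=n^{-\alpha/2},\qquad\rho=\sqrt\delta,\qquad J_h=\{j\in T:|\xi_{hj}|>\lambda-1\}.
\]
Note that $\lambda\prec1$, $\sqrt{s/n}\leq\delta$ and $\sqrt{pq}\prec\delta$. Given $X_S$, the matrices $R$ and $Z$ and the errors are independent. The columns of $R$ are independent $\mathcal N(0,\Omega/n)$ vectors, and the columns $z_j$ of $Z$ are independent $\mathcal N(0,\Pi/n)$ vectors.

\begin{Lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] $\|\Omega-I\|\prec\delta$, $\|g-\zeta\|_\infty\prec\delta$, $|R_{ij}|\prec n^{-1/2}$ and $\|w\|_\infty\prec\sqrt{s/n}$. In particular, $\|w\|\prec\sqrt s$.
\item[(b)] $|G_{jj}-1|\prec\delta$, and $|G_{ij}|\prec n^{-1/2}$ for $i\neq j$. W.h.p.\ the nonzero singular values of $Z$, and of $Z$ with any one column removed, lie in $[c,C]$. W.h.p.\ the eigenvalues of $G_{KK}$ lie in $[1/2,2]$ for all $K$ with $|K|\leq n^{1-\alpha/4}$.
\item[(c)] W.h.p.\ $E\leq\lambda\sqrt{M+1}$, $\max_{h,j}|\xi_{hj}|\leq\lambda\sqrt{M+1}$, $J_0=\emptyset$ and $\max_h|J_h|\leq C$.
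\end{enumerate}
\end{Lemma}

\begin{proof}
The singular values of an $N\times N'$ standard Gaussian matrix with $N\geq N'$ lie within $\sqrt{N'}+x$ of $\sqrt N$, with probability at least $1-2e^{-x^2/2}$ \citep{DS01}. With union bounds, this gives all the spectral statements. The entrywise bounds on $R$, $w$ and $G$ are Gaussian and chi-squared tail bounds.

The vector $g-\zeta=(\Omega-I)\zeta$ has norm $\prec\delta\sqrt s$, and its law is invariant under orthogonal maps that fix $\zeta$. Its component along $\zeta$ has entries $\prec\delta$. The same holds for the other component, whose direction is uniform in $\zeta^\perp$.

The first two bounds in (c) concern $O(p^{M+1})$ conditionally Gaussian variables with variance at most $1+o(1)$, and they hold because $A>1$. Given $X_S$ and the errors, the $\xi_{hj}$ are independent over $j$, with variance at most $\|\eps_h\|^2/n$. W.h.p.\ this variance is at most $1+o(1)$ for all $h$. Each $j$ then belongs to $J_h$ with conditional probability at most $qn^{o(1)}$, so $|J_h|\geq m$ has conditional probability at most $n^{-m(A^2-1)+o(1)}$. Take $m=1$ for $h=0$, and a large constant $m$ for the union over $h$.
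\end{proof}

By Lemma \ref{lem:facts}, the two displayed hypotheses of Lemma \ref{lem:reduce} hold w.h.p. Also, Assumption B$_1$ holds w.h.p.\ with $a\to1$, $\eta\to1$ and $u=\lambda\sqrt{M+1}$, so Proposition \ref{prop:oracle} gives part 1 of Theorem \ref{thm:jie}.

The recursions below depend on $R$ only through $w$. The next lemma uses this to evaluate $Rt_k$.

\begin{Lemma}\label{lem:dec}
Let $v^0\in\R^T$ be a function of $X_S$, $Z$ and the errors, and let $v\in\R^T$ be a function of these variables and of $w$. Then
\[
\Big\|Rv-\frac{w^\top(v-v^0)}{\lambda\,\zeta^\top g}\,g\Big\|_\infty\prec\frac{\|v\|+\|v^0\|}{\sqrt n},
\]
simultaneously for polynomially many such pairs. Moreover, $\zeta^\top g/s\to1$ in probability.
\end{Lemma}

\begin{proof}
Given $X_S$, the entries of $w$ are independent $\mathcal N(0,\lambda^2\zeta^\top g/n)$ variables. Gaussian regression gives $R=gw^\top/(\lambda\zeta^\top g)+R'$, where $R'$ is conditionally independent of $w$, $Z$ and the errors. The entries of $R'v$ are conditionally centred Gaussian with variance at most $\|\Omega\|\|v\|^2/n$. The variable $w^\top v^0/(\lambda\zeta^\top g)$ is conditionally centred Gaussian with variance $\|v^0\|^2/(n\zeta^\top g)$. Now apply Lemma \ref{lem:facts}(a).
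\end{proof}

For $u\in\R^T$, let $\ell_h(u)$ minimize $\frac12\ell^\top G\ell-(u+\xi_h)^\top\ell+\lambda\|\ell\|_1$ among the vectors supported on $J_h$, and put $\bar\ell=H^{-1}\sum_{h=1}^H\ell_h$. Here and below, objects that are undefined on an exceptional event are set to zero there. Write $\soft(x)=\sign(x)(|x|-\lambda)_+$.

\begin{Lemma}\label{lem:local}
W.h.p., for all $h\geq1$ and all $t$ such that $u=w+Gt$ satisfies $\|u\|_\infty\leq\rho$, the vector $\ell_h(u)$ is admissible for $(t,h)$. Moreover, uniformly in $\|u\|_\infty\leq\rho$,
\[
\|R\ell_h(u)\|_\infty\prec n^{-1/2},\qquad\big|G_{jj}\ell_h(u)_j-\soft(u_j+\xi_{hj})\big|\prec n^{-1/2}\,\mathbf 1\{j\in J_h,\ |J_h|\geq2\}.
\]
\end{Lemma}

\begin{proof}
By Lemma \ref{lem:facts}, $\ell=\ell_h(u)$ has at most $C$ nonzero entries, each at most $C\lambda$ in absolute value. So $\|R\ell\|_\infty\prec n^{-1/2}$ and $|\sum_{i\neq j}G_{ji}\ell_i|\prec n^{-1/2}$. For $j\notin J_h$ we get $|u_j+\xi_{hj}-(G\ell)_j|\leq\lambda-1+o(1)$, so the KKT condition holds outside $J_h$ as well. For such $j$, $\soft(u_j+\xi_{hj})=0$. For $j\in J_h$, the KKT condition reads $G_{jj}\ell_j=\soft(u_j+\xi_{hj}-\sum_{i\neq j}G_{ji}\ell_i)$.
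\end{proof}

We analyse the recursion $t_0=0$, $t_{i+1}=t_i-\bar\ell(w+Gt_i)$ in two regimes:
\begin{itemize}
\item[(S)] \emph{short runs}: $H>p^{A^2-\alpha/2}$ and $i\leq k\leq p^{A^2-\alpha}$, in which case we put $\tau=k$;
\item[(L)] \emph{long runs}: $H\geq p^{A^2+\alpha}$ and $i<\infty$, in which case we put $\tau=1/q$.
\end{itemize}
Define
\[
m_j(x)=\frac{1}{HG_{jj}}\sum_{h=1}^H\soft(x+\xi_{hj})\qquad\text{for }|x|\leq\rho,
\]
and extend $m_j$ continuously to $\R$ with slope $q$. Let $m(u)=(m_j(u_j))_{j\in T}$. The function $m_j$ depends only on $z_j$ and the errors. The comparison recursion is $t^0_0=0$, $t^0_{i+1}=t^0_i-m(Gt^0_i)$. It does not involve $R$.

\begin{Lemma}\label{lem:dyn}
In either regime, w.h.p.\ $\|w+Gt_i\|_\infty\leq\rho$ for all $i$. The differences $\Delta_i=t_i-t_i^0$ satisfy
\begin{equation}\label{eq:Delta}
\Delta_{i+1}=\Delta_i-D_i(w+G\Delta_i)+f_i,
\end{equation}
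where the $D_i$ are diagonal matrices and, simultaneously for all $i$,
\[
\|f_i\|\prec\delta/\tau,\qquad\|w+G\Delta_i\|\prec\sqrt s,\qquad\|Gt_i^0\|+\tau\|m(Gt_i^0)\|\prec\delta\sqrt n .
\]
In regime (S), $\|D_i\|\prec\delta/k$. In regime (L), $\|D_i-qI\|\prec q\rho$, and w.h.p.\ $Zt_i^0$ converges as $i\to\infty$.
\end{Lemma}

\begin{proof}
We use that $k(q+1/H)\prec\delta$ in regime (S), and that $(Hq)^{-1/2}\prec\delta$ in regime (L).

\emph{Step 1: approximation by a separable map.} Condition on a design that satisfies Lemma \ref{lem:facts}(b). The vectors $\xi_h$ are then independent $\mathcal N(0,G)$. If $i\neq j$ both belong to $J_h$, one of the four sums $\pm\xi_{hi}\pm\xi_{hj}$ exceeds $2\lambda-2$. This has probability at most $q^2n^{o(1)}$. Hence
\[
N_j\equiv\#\{h\geq1:j\in J_h,\ |J_h|\geq2\}
\]
is binomial with success probability at most $pq^2n^{o(1)}$. By Lemma \ref{lem:local} and Markov's inequality,
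\[
\sup_{\|u\|_\infty\leq\rho}\|\bar\ell(u)-m(u)\|^2\prec\frac{1}{nH^2}\sum_jN_j^2\prec\frac{pq^2}{H}+p^2q^4\prec pq\Big(q+\frac1H\Big)^2 .
\]
The number of $h$ with $j\in J_h$ is $\prec1+Hq$. The signs of the $\xi_{hj}$ are symmetric and independent over $h$, so Hoeffding's inequality gives $|m_j(0)|\prec\sqrt{1+Hq}/H$. In both regimes we obtain
\begin{equation}\label{eq:sep}
\sup_{\|u\|_\infty\leq\rho}\|\bar\ell(u)-m(u)\|\prec\delta/\tau,\qquad|m_j(0)|\prec\delta/\tau .
\end{equation}
On $[-\rho,\rho]$, the quantity $HG_{jj}m_j'$ lies between the two counts $\#\{h\geq1:|\xi_{hj}|>\lambda\pm\rho\}$. These are binomial, and their success probabilities differ from $q$ by an amount $\prec q\rho$. By Bernstein's inequality, every difference quotient $D$ of every $m_j$ satisfies
\begin{equation}\label{eq:slope}
0\leq D\prec\delta/k\quad\text{in regime (S)},\qquad|D-q|\prec q\rho\quad\text{in regime (L)}.
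\end{equation}
In particular, w.h.p.\ $0\leq D\leq\min(2/\tau,\,1/\|G\|)$.

\emph{Step 2: stability.} Let $y_0=0$ and $y_{i+1}=(I-ZD_iZ^\top)y_i+a_i$, where the $a_i$ lie in the column space of $Z$ and the diagonal entries of $D_i$ are difference quotients of the $m_j$. On that space, $I-ZD_iZ^\top$ has norm at most $1$ in regime (S), and at most $1-cq$ in regime (L). This is where $\kappa\neq1$ is used. Hence
\begin{equation}\label{eq:stab}
\|y_i\|\leq C\tau\max_{l<i}\|a_l\| .
\end{equation}
The same bound holds when one column of $Z$ is removed.

\emph{Step 3: control of each coordinate.} We use the leave-one-out method, in the manner of \citet{EBBLY13} and \citet{MWCC20}. Let $\mu_0=0$ and $\mu_{i+1}=\mu_i-Zm(w+Z^\top\mu_i)$. Let $\mu_i^{(j)}$ be the same sequence with variable $j$ removed. Applying \eqref{eq:stab} with $a_i=-Zm(w)$, or its analogue without $j$, gives
\[
\|\mu_i\|+\|\mu_i^{(j)}\|\prec\delta\sqrt n .
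\]
Given $X_S$, the vector $\mu_i^{(j)}$ is independent of $z_j$. So $|z_j^\top\mu_i^{(j)}|\prec\delta$ for all $j$ and all $i\leq i_0\equiv\lceil q^{-2}\rceil$ in the range of the regime. The difference $\mu_i-\mu_i^{(j)}$ satisfies the recursion of Step 2 with
\[
a_i=-z_j\,m_j\big(w_j+z_j^\top\mu_i^{(j)}\big),\qquad\|a_i\|\prec\delta/\tau .
\]
Thus $\|\mu_i-\mu_i^{(j)}\|\prec\delta$, and
\begin{equation}\label{eq:sup}
\|w+Z^\top\mu_i\|_\infty\prec\delta
\end{equation}
for $i\leq i_0$. This covers regime (S). In regime (L), contraction gives $\|\mu_i-\mu_{i_0}\|\leq(1-cq)^{i_0}\|\mu_{i-i_0}\|$ for $i>i_0$, so \eqref{eq:sup} holds for all $i$.

The difference $Zt_i-\mu_i$ satisfies the recursion of Step 2 with $a_i=Z(m-\bar\ell)(w+Gt_i)$. Suppose that $\|w+Gt_l\|_\infty\leq\rho$ for all $l<i$. Then \eqref{eq:stab} bounds $\|Zt_i-\mu_i\|$ by $C\tau$ times the supremum in \eqref{eq:sep}. This bound does not depend on $i$ and is $\prec\delta$. With \eqref{eq:sup}, it gives $\|w+Gt_i\|_\infty\leq\rho$. The first claim follows by induction.

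\emph{Step 4: comparison.} Equation \eqref{eq:Delta} holds with $f_i=(m-\bar\ell)(w+Gt_i)$, and with $D_i$ formed from the difference quotients of $m$ between $w+Gt_i$ and $Gt_i^0$. The bounds on $f_i$ and $D_i$ are \eqref{eq:sep} and \eqref{eq:slope}. Applying \eqref{eq:stab} to $Z\Delta_i$, with $a_i=Z(f_i-D_iw)$, gives $\|Z\Delta_i\|\prec\sqrt s$. Applying it to $Zt_i^0$, with $a_i=-Zm(0)$, gives $\|Zt_i^0\|\prec\delta\sqrt n$. The stated bounds follow. In regime (L), $Zt_i^0$ is the orbit of a contraction, so it converges.
\end{proof}

\section{Proof of Proposition \ref{prop:below}}\label{app:below}

\emph{Case 1: $H>p^{A^2-\alpha/2}$.} Then $k\leq p^{A^2-\alpha}$, and we are in regime (S). By Lemmas \ref{lem:reduce}, \ref{lem:local} and \ref{lem:dyn}, w.h.p.\ $\ib{k}_S=\theta_S^\circ-Rt_k$. Summing the increments gives $\|\Delta_k\|\prec\delta\sqrt s$ and $\|t_k^0\|\prec\delta\sqrt n$. Since $\|w\|\prec\sqrt s$, Lemma \ref{lem:dec} gives $\|Rt_k\|_\infty\prec\delta$.

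\emph{Case 2: $H\leq p^{A^2-\alpha/2}$.} Let $K=\bigcup_{h=1}^HJ_h$. Given $X_S$ and the errors, the events $\{j\in K\}$ are independent, and w.h.p.\ each has conditional probability at most $Hqn^{o(1)}\leq1/2$. So $|K|\prec n\delta$, and w.h.p.\ the eigenvalues of $G_{KK}$ lie in $[1/2,2]$.

In this case, define $t_i$ and $\ell_{h,i}$ by the recursion of Lemma \ref{lem:reduce}, with all vectors supported on $K$ and the KKT condition in \eqref{eq:adm} imposed only on $K$. They are zero if $K$ is empty. Put
\[
y_i=Zt_i+Z_KG_{KK}^{-1}w_K,\qquad\cC_K=\{y:\|Z_K^\top y\|_\infty\leq\lambda\}.
\]
Then $\ell_{h,i}$ is the lasso with design $Z_K$ and response $y_i+\eps_h$, so
\begin{equation}\label{eq:proj}
y_{i+1}=\frac1H\sum_{h=1}^H\big\{P_{\cC_K}(y_i+\eps_h)-\eps_h\big\}.
\end{equation}
This sequence converges by the argument leading to \eqref{eq:fejer}. We denote the limits by the index $i=\infty$, and from now on $i$ ranges over $\{0,\dots,k,\infty\}$.

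By \eqref{eq:proj} and Lemma \ref{lem:facts}, $\|Z_K^\top y_i\|_\infty\leq C\lambda$. Together with the KKT condition on $K$, this gives
\[
\|t_i\|+\|\ell_{h,i}\|\leq C\lambda\sqrt{|K|}\prec\rho\sqrt n .
\]
Let $t_i^0$ and $\ell_{h,i}^0$ now denote the same vectors computed with $w$ replaced by zero. They satisfy the same bound and do not involve $R$. The map in \eqref{eq:proj} and the lasso fit are both nonexpansive, so
\[
\|t_i-t_i^0\|+\|\ell_{h,i}-\ell_{h,i}^0\|\leq C\|w_K\| .
\]
These differences are supported on $K$, and $\|w_K\|^2\prec|K|s/n\prec s\delta$. Lemma \ref{lem:dec} therefore gives
\begin{equation}\label{eq:small}
\|Rt_i\|_\infty+\|R\ell_{h,i}\|_\infty\prec\rho .
\end{equation}

It remains to check the KKT condition outside $K$. Condition on $X_S$, $R$, the errors, $K$ and $Z_K$. This fixes $t_i$ and $\ell_{h,i}$. For $j\notin K$, the law of $z_j$ is $\mathcal N(0,\Pi/n)$ conditioned on an event of probability at least $1/2$, which at most doubles its tail probabilities. Hence $|z_j^\top Z(t_i-\ell_{h,i})|\prec\rho$, and w.h.p.
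\[
\big|w_j+\xi_{hj}+z_j^\top Z(t_i-\ell_{h,i})\big|\leq\lambda-1+o(1)<\lambda\qquad\text{for all }j\notin K,\ h\text{ and }i .
\]
So all the $\ell_{h,i}$ are admissible. Lemma \ref{lem:reduce} and \eqref{eq:small} prove the first claim. Since $\sum_h\ell_{h,\infty}=0$, the vector $(\theta_S^\circ-Rt_\infty,\,t_\infty)$ is a JIE, and \eqref{eq:small} proves the second claim. \hfill$\square$

\section{Proof of Proposition \ref{prop:above}}\label{app:above}

We are in regime (L). By Lemmas \ref{lem:reduce}, \ref{lem:local} and \ref{lem:dyn}, w.h.p.\ $\ib{k}_T=t_k$ and $\ib{k}_S=\theta_S^\circ-Rt_k$ for all $k\geq1$. Put
\[
\psi_k(x)=q\sum_{i<k}(1-qx)^i=\frac{1-(1-qx)^k}{x},\qquad b_k=\frac1n\tr\psi_k(G).
\]
W.h.p.\ $\|\psi_k(G)\|\leq Cb_k$ for all $k$. If $\kappa<1$, this holds because the spectrum of $G$ lies in $[c,C]$, where $\psi_k(x)$ is nonincreasing and $x\psi_k(x)$ is increasing. If $\kappa>1$, it holds because the kernel of $G$ has dimension $p-n$.

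By Lemma \ref{lem:dyn},
\[
\|\Delta_{i+1}-(I-qG)\Delta_i+qw\|\prec q\rho\sqrt s,\qquad\|t^0_{i+1}-(I-qG)t_i^0\|\prec q\delta\sqrt n .
\]
Since $q\sum_{i<k}\|I-qG\|^i=\|\psi_k(G)\|$, solving these recursions gives, simultaneously for all $k$,
\begin{equation}\label{eq:lin}
\|\Delta_k+\psi_k(G)w\|\prec\rho\sqrt s\,b_k,\qquad\|t_k^0\|+\|t_k\|\prec\delta\sqrt n\,b_k .
\end{equation}
Given $X_S$ and $Z$, the quadratic form $w^\top\psi_k(G)w/(\lambda^2\zeta^\top g)$ has mean $b_k$ and variance at most $2p\|\psi_k(G)\|^2/n^2$. By Chebyshev's inequality, its ratio to $b_k$ tends to one. Lemma \ref{lem:dec}, with $v=t_k$ and $v^0=t_k^0$, and Lemma \ref{lem:facts}(a) now give
\begin{equation}\label{eq:Rt}
-Rt_k=\lambda b_k\{\zeta+o_{\rm p}(1)\}.
\end{equation}

We next identify $b_k$. The ratio of $\psi_k(x)$ to $(1-e^{-kqx})/x$ is $1+O(q)$, uniformly in $k\geq1$ and $x\in[0,C]$. On $[c,C]$, the functions $x\mapsto(1-e^{-tx})/\{x\min(t,1)\}$ are Lipschitz and bounded away from zero and infinity, uniformly in $t>0$. The eigenvalue distribution of $G$ converges in probability to $\nu_\kappa$ \citep{MP67}, and the proportion of zero eigenvalues converges to $\nu_\kappa(\{0\})$. Hence $b_k/B_\kappa(kq)\to1$ in probability, which proves \eqref{eq:path}.

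\emph{The case $\kappa<1$.} For fixed $n$, let $k\to\infty$. The sequence $t_k$ converges by Proposition \ref{prop:conv}, $t_k^0$ converges by Lemma \ref{lem:dyn}, and $\psi_k(G)\to G^{-1}$. The bounds \eqref{eq:lin} pass to the limit. The derivation of \eqref{eq:Rt} applies to the limiting vectors, with $b_k$ replaced by $n^{-1}\tr G^{-1}$, which tends to $\kappa/(1-\kappa)$. This gives the expansion of the limit $\hat\theta$ of the IB.

To prove uniqueness, note that w.h.p.\ every $j\in T$ has some $h\geq1$ with $|\xi_{hj}|>\lambda+2\rho$, because $Hq\geq n^{\alpha-o(1)}$. By Lemma \ref{lem:local}, variable $j$ is then active in $L(X\hat\theta+\eps_h)$. The variables in $S$ are active for every $h$. By \eqref{eq:same}, any other JIE $\theta$ gives the same lasso solution on each simulated sample. The KKT equalities then yield $x_j^\top X(\theta-\hat\theta)=0$ for every $j$, so $\theta=\hat\theta$.

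\emph{The case $\kappa>1$.} Divide \eqref{eq:lin} by $kq$ and let $k\to\infty$. We have $t_k/k\to d_T$, and $t_k^0/k$ converges because $Zt_k^0$ does. The matrix $\psi_k(G)/(kq)$ tends to the projector onto the kernel of $G$, whose trace is $p-n$. The derivation of \eqref{eq:Rt}, applied to these limits, gives $d_S=-Rd_T=\lambda q(\kappa-1)\{\zeta+o_{\rm p}(1)\}$. \hfill$\square$

\section{Proof of Proposition \ref{prop:repair}}\label{app:repair}

W.h.p.\ the support of $\hat\pi$ is $S$, so that $\check\theta_T^{(k)}=0$ for all $k$. By Lemma \ref{lem:local}, the vectors $\ell_h(w)$ are admissible for $(0,h)$, and $\|R\bar\ell(w)\|_\infty\prec n^{-1/2}$. By \eqref{eq:witness} and induction, $\check\theta_S^{(k)}=\theta_S^\circ+R\bar\ell(w)$ for all $k\geq1$. \hfill$\square$

\end{document}
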